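# Directed Cyclic Graphs, Chordal Graphs, and the Linear Structural Equation Models Determined by Conditional Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

A normal distribution that satisfies the d-separation relations of a directed acyclic graph always comes from a linear structural equation model with that graph. For a cyclic graph, d-separation still gives the conditional independence relations that the linear model entails, but the model may entail other things as well. We determine exactly which directed graphs entail nothing else. The criterion concerns the chordality and connectivity of an undirected graph attached to each feedback component, together with a count of parents, and it can be checked in polynomial time. When it fails, there are normal distributions that satisfy every d-separation relation and whose total variation distance from the linear model is arbitrarily close to 1. We also characterize the Markov equivalence classes that contain a graph meeting the criterion.

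## 1. Introduction

A directed acyclic graph (DAG) describes a family of normal distributions in two ways: by a system of linear equations, and by a list of conditional independence relations. The two descriptions agree. This is why a recursive linear model can be tested by testing its vanishing partial correlations, and why a search that uses only conditional independence overlooks no constraint.

Spirtes (1993, 1995) and Koster (1996) showed that d-separation also yields the conditional independence relations of a non-recursive linear model. For cyclic graphs, however, the two descriptions need not agree, since graphs with the same d-separation relations can have different linear models (Lacerda et al. 2008). Later work has compared one linear model with another (Ghassami et al. 2020, Johnson and Semnani 2025).

Here we compare the linear model with its own list of independence relations. For which cyclic graphs is that list the whole observable content of the equations? The main result is a necessary and sufficient graphical condition that applies to every directed graph. The closest earlier results, on sparse positive semidefinite matrices and on exactly identified systems, are discussed in sections 3 and 5.

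## 2. Linear Models and Markov Models

Let $G$ be a directed graph over a finite set $V$. Two-cycles are allowed, but edges from a vertex to itself are not. The **family** $F_v$ consists of $v$ and its parents. Families of different vertices are counted separately even if they are equal as sets. $\mathrm{An}(A)$ is the set of ancestors of members of $A$, including $A$ itself, and $A$ is **ancestral** if $A=\mathrm{An}(A)$.

The **moral graph** $M(A)$ is the undirected graph over $\mathrm{An}(A)$ in which two vertices are adjacent when both belong to $F_v$ for some $v\in\mathrm{An}(A)$. For disjoint sets $X,Y,Z$, we say that $X$ and $Y$ are **d-separated** given $Z$ if $Z$ separates them in $M(X\cup Y\cup Z)$. This agrees with the definition by paths (Lauritzen et al. 1990, Spirtes 1995). Graphs with the same d-separation relations are **Markov equivalent**.

A linear model with graph $G$ is a uniquely solvable system

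$$X_v=\sum_{u\in F_v\setminus\{v\}} b_{uv}X_u+\varepsilon_v \qquad (v\in V)$$

with independent errors. All distributions in this paper are nonsingular normal distributions with mean zero. We compare two sets of them.

- $\mathrm{Lin}(G)$ is the set of distributions that are limits of distributions of linear models with graph $G$.
- $\mathrm{Markov}(G)$ is the set of distributions in which every d-separation relation of $G$ is a conditional independence.

Including limits, as Johnson and Semnani (2025) do, adds only a set of lower dimension. It makes it irrelevant whether coefficients may be zero.

**Cyclic D-Separation Theorem** (Spirtes 1993, 1995, Koster 1996): $X$ and $Y$ are d-separated given $Z$ in $G$ if and only if they are independent given $Z$ in every member of $\mathrm{Lin}(G)$.

In particular $\mathrm{Lin}(G)\subseteq\mathrm{Markov}(G)$. Call $G$ **full** if the two sets are equal. To measure how far they are from being equal, let

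$$\mathrm{gap}(G)=\sup_{\mu\in\mathrm{Markov}(G)}\ \inf_{\nu\in\mathrm{Lin}(G)}\ \sup_E|\mu(E)-\nu(E)|,$$

where $E$ ranges over events.

We also need some terms for an undirected graph $H$. The subgraph induced on $D$ is $H[D]$. A **clique** is a set of pairwise adjacent vertices, not necessarily maximal. A vertex is **simplicial** if its neighbors form a clique. $H$ is **chordal** if it has no chordless cycle of length four or more.

A set $D$ is **$k$-inseparable** if $|D|\ge k$ and $H[D]$ cannot be disconnected by removing fewer than $k$ vertices. This is ordinary $k$-connectedness, except that a clique of exactly $k$ vertices also qualifies. Every set is 0-inseparable. A **$k$-block** is a maximal $k$-inseparable set. If two $k$-inseparable sets share at least $k$ vertices, their union is $k$-inseparable. Hence each $k$-inseparable set, and in particular each clique of at least $k$ vertices, lies in exactly one $k$-block.

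## 3. Full Cyclic Graphs

A **component** of $G$ is a maximal set $C$ of vertices that are all ancestors of one another. Its **inputs** are the vertices outside $C$ that have a child in $C$. Write $P_C$ for the set of inputs and $W_C=C\cup P_C$. The **local graph** of $C$ is

$$H_C=M(C)[W_C].$$

Two inputs may be adjacent in $H_C$ because of a family upstream of $C$.

**Theorem 1:** A directed graph $G$ is full if and only if every component $C$, with $m=|P_C|$, satisfies the following conditions.

(i) $H_C$ is chordal.

(ii) $W_C$ is $m$-inseparable in $H_C$.

(iii) For each $k>m$, each $k$-block $D$ of $H_C$ includes at least $|D|-k+1$ of the families $F_c$, $c\in C$, that have $k$ or more members.

These conditions can be checked in polynomial time. If $G$ is not full, then $\mathrm{gap}(G)=1$.

A component with one vertex always satisfies the conditions, which recovers the fact about DAGs. For a cyclic case, take the example from Whittaker (1990) that Spirtes discusses.

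$$X_1\to X_3\rightleftarrows X_4\leftarrow X_2$$

**Figure 1**

The component $\{X_3,X_4\}$ has two inputs. Its local graph consists of two triangles with a common edge, so it is chordal and 2-inseparable. The 3-blocks are the triangles, and each is a family. So the graph is full. The same reasoning applies to figure 2 for every $n\ge2$. There the 3-blocks, and the families in the feedback component, are the triples of consecutive vertices.

$$Y\to X_1\rightleftarrows X_2\rightleftarrows\cdots\rightleftarrows X_n\leftarrow Z$$

**Figure 2**

Each condition can fail. A directed cycle of length four violates (i). Giving $X_3$ a further exogenous parent $X_5$ in figure 1 violates (ii). Adding the edge $X_1\to X_2$ to figure 1 violates (iii), because the local graph becomes a 4-block and no family has four members.

The proof shows that in a full graph each member of $C$ has at least $m$ parents. Its equation therefore omits *at most* $|C|-1$ of the variables in $W_C$. This is the classical order condition for identification with the inequality reversed.

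The proofs are in the Appendix. In outline, a distribution in $\mathrm{Markov}(G)$ amounts to a choice, for each component, of a positive semidefinite matrix of rank $|C|$ with zeros at the non-edges of $H_C$. The distribution is in $\mathrm{Lin}(G)$ when each such matrix is a sum of $|C|$ matrices of rank one, one supported on each family. Under (i)–(iii), we split the matrix along clique separators and remove one term for each block. For necessity, we use a theorem of Lovász, Saks and Schrijver (1989, 2000) to construct singular matrices whose ranges contain no nonzero vector of small support. Only a sufficient number of large families can span such a range. Because this obstruction depends only on the range, it persists as long as the total variation distance stays away from 1.

The closest earlier result is due to Drton and Yu (2010, Corollary 3.2), who build on Agler et al. (1988). They show that sums of positive semidefinite matrices supported on the faces of a simplicial complex give all positive semidefinite matrices with the corresponding zeros exactly when the complex is the clique complex of a chordal graph. This yields the necessity of (i) when $G$ is strongly connected. In their setting a face may be used any number of times, and the resulting set is convex. A structural equation model has one term per equation, and inputs impose a rank constraint. Conditions (iii) and (ii) come from these two features.

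## 4. Full Graphs and Markov Equivalence

A graph that is not full may be Markov equivalent to one that is. Since conditional independence identifies at most an equivalence class, we also want to know which classes have a full member. This can be read from any member of the class.

**Theorem 2:** For a directed graph $G$, the following are equivalent.

(a) Some graph Markov equivalent to $G$ is full.

(b) $\mathrm{Markov}(G)=\mathrm{Lin}(G')$ for some directed graph $G'$ over $V$.

(c) For every component $C$, the graph $H_C$ is chordal, and no two inputs are separated in $H_C$ by fewer than $|P_C|$ other vertices.

Condition (c) can be checked, and $G'$ constructed when it holds, in polynomial time.

Figure 1 with the added edge $X_1\to X_2$ satisfies (c). Figure 1 with the added parent $X_5$ does not, because two vertices separate $X_1$ from $X_2$ and there are three inputs. Spirtes (1993) observed that the directed four-cycle has the same independence relations as the undirected four-cycle. It also fails (c), so that agreement does not extend to the sets of distributions.

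## 5. Full Graphs and Acyclic Graphs

Three consequences show how much feedback adds to the models determined by conditional independence.

**Theorem 3:** Let $G$ be a directed graph with $n$ vertices.

(a) If $G$ is full, each component with more than one vertex contains a two-cycle. Hence a graph without two-cycles is full if and only if it is acyclic.

(b) A full graph is Markov equivalent to a DAG if and only if each $P_C$ is a clique of $H_C$.

(c) $\mathrm{Lin}(G)$ contains every distribution if and only if, for $0\le k<n$, at least $n-k$ vertices have $k$ or more parents.

By (b), the graphs in figure 2 give arbitrarily large feedback models that are determined by conditional independence and are not DAG models over the same variables.

Part (c) is the case with no independence constraints, and is included for comparison. It is essentially the counting rule of Rubio-Ramírez, Waggoner and Zha (2010) for exactly identified structural vector autoregressions (see also the correction by Bacchiocchi and Kitagawa 2021). Their successive construction of orthogonal vectors corresponds to the case of lemma 6 below in which the local graph is complete.

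## 6. Some Open Questions

1. For which $G$ does $\mathrm{Lin}(G)$ contain every distribution *faithful* to $G$, that is, every distribution with exactly the independence relations given by d-separation? Fullness is sufficient, but the distributions used below to prove necessity may have additional independence relations.

2. Is there a comparable criterion when some errors are correlated?

3. For which $G$ is $\mathrm{Markov}(G)$ the union of the sets $\mathrm{Lin}(G')$ over all $G'$ Markov equivalent to $G$?

## Appendix

We use two further published results.

**Dirac's Theorem** (1961): In a chordal graph, a smallest disconnecting set of vertices is a clique. A chordal graph that is not complete has two non-adjacent simplicial vertices.

Consequently, if $S$ is a clique of a chordal graph and is not the whole vertex set, there is a simplicial vertex outside $S$.

**LSS Theorem** (Lovász, Saks and Schrijver 1989, 2000): Let $H$ be an $(n-d)$-connected graph with $n$ vertices, where $1\le d\le n$. Take the vertices in any order. For each in turn, choose a vector uniformly at random from the unit vectors in $\mathbb R^d$ orthogonal to the vectors of its earlier non-neighbors. With probability 1, every $d$ of the chosen vectors are linearly independent.

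Vectors and matrices indexed by a subset of $V$ are padded with zeros when necessary. A matrix **fits** an undirected graph if it is positive semidefinite, is supported on the vertices of the graph, and is zero at each pair of distinct non-adjacent vertices. For a set $C$ of vertices of $H$, let $\mathcal X(H,C)$ be the set of matrices that fit $H$, have rank $|C|$, and have a nonsingular $C\times C$ submatrix. For a list $F=(F_i)$ of sets, let

$$\mathcal S(F)=\Big\{\sum_i q_iq_i^T:\ q_i\text{ is supported on }F_i\Big\}.$$

This set is closed, because the trace of the sum bounds each $\|q_i\|^2$. The range of the sum is the span of the $q_i$.

We identify a distribution with its inverse covariance matrix $K$, and write $K[A]$ for the inverse covariance matrix of its marginal over $A$. Note that $\mathrm{An}(P_C)=\mathrm{An}(C)\setminus C$.

**Lemma 1:** Let $C$ range over the components of $G$.

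(a) If $L_C\in\mathcal X(H_C,C)$ for each $C$, then $K=\sum_C L_C$ is positive definite, and $K[A]=\sum_{C\subseteq A}L_C$ for each ancestral $A$. In particular $L_C=K[\mathrm{An}(C)]-K[\mathrm{An}(P_C)]$ is determined by $K$.

(b) $\mathrm{Markov}(G)$ is the set of these sums.

(c) Let $G'$ be a directed graph over $V$ whose family $F'_c$ is a clique of $H_C$ whenever $c\in C$. (One such graph is $G$.) Then $\mathrm{Lin}(G')$ is the set of those sums in which each $L_C$ belongs to $\mathcal S((F'_c)_{c\in C})$.

Proof. (a) Write $L=L_C$ and $P=P_C$. The Schur complement of $L_{CC}$ in $L$ is zero, so

$$x^TLx=(x_C+L_{CC}^{-1}L_{CP}x_P)^T\,L_{CC}\,(x_C+L_{CC}^{-1}L_{CP}x_P).$$

Thus $\exp(-x^TLx/2)$ is a constant multiple of a conditional normal density of $x_C$ given $x_P$. Order the components $C_1,\dots,C_s$ with ancestors first. The product of the conditional densities is a normal density with inverse covariance matrix $K$. Integrating out the components outside $A$, from last to first, gives the formula. The zeros at non-edges of $H_C$ were not used.

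(b) $K$ is in $\mathrm{Markov}(G)$ if and only if $K[A]$ fits $M(A)$ for every ancestral $A$. For one direction, non-adjacent vertices of $M(A)$ are d-separated given the rest of $A$. For the other, if $K[A]$ fits $M(A)$, then the marginal density factors across every separation of $M(A)$. By (a), each of the sums is therefore in $\mathrm{Markov}(G)$.

Conversely, let $K\in\mathrm{Markov}(G)$, and put $A_i=C_1\cup\dots\cup C_i$. For $C=C_i$, let $R$ consist of the rows of $K[A_i]$ indexed by $C$. The Schur complement formula gives

$$L_C:=K[A_i]-K[A_{i-1}]=R^TR_{CC}^{-1}R.$$

This matrix is positive semidefinite of rank $|C|$, with nonsingular $C\times C$ submatrix. It is supported on $W_C$, since all neighbors of members of $C$ in $M(A_i)$ lie in $W_C$. The proof of (a) now gives $L_C=K[\mathrm{An}(C)]-K[\mathrm{An}(P_C)]$. Both terms vanish at the non-edges of $M(C)$, so $L_C$ fits $H_C$.

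(c) A linear model with graph $G'$ has $K=QQ^T$. Here column $q_v$ lists the coefficients of the standardized error $\varepsilon_v$ as a linear function of $X$, and is supported on $F'_v$. Every nonsingular $Q$ with these supports and with nonzero diagonal arises in this way, up to the signs of its columns. Such matrices are dense among all matrices with these supports. Hence $\mathrm{Lin}(G')$ consists of the nonsingular members of $\mathcal S((F'_v)_{v\in V})$.

Each such $Q$ is block triangular with respect to $C_1,\dots,C_s$. If it is nonsingular, so are its diagonal blocks, and then $\sum_{c\in C}q_cq_c^T\in\mathcal X(H_C,C)$ for each $C$. This proves one inclusion. The other follows from (a). ∴

A **system** consists of an undirected graph $H$ over a set $W$, a nonempty set $C\subseteq W$, and a list $F=(F_c)_{c\in C}$ of cliques, called families, with $c\in F_c$. We write $P=W\setminus C$, $r=|C|$ and $m=|P|$. Each component of $G$ gives a system.

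A system **spans** if every matrix in the closure of $\mathcal X(H,C)$ has the same range as some member of $\mathcal S(F)$. If a system spans and $p\in P$, then the system obtained by deleting $p$ from $H$ and from all families also spans. This is because $\mathcal X(H[W\setminus\{p\}],C)\subseteq\mathcal X(H,C)$, and vectors in the range of a matrix whose row $p$ is zero vanish at $p$.

**Lemma 2:** If $\mathrm{gap}(G)<1$, the system of each component $C$ spans.

Proof. Fix $\theta$ with $\mathrm{gap}(G)<\theta<1$. Let $L_t\in\mathcal X(H_C,C)$, $t=1,2,\dots$, converge to $L$. By lemma 1,

$$K_t=L_t+t^{-1}I_{V\setminus C}$$

is in $\mathrm{Markov}(G)$, and $K_t[\mathrm{An}(C)]\to L$ while $K_t[\mathrm{An}(P_C)]\to0$. Choose $K'_t\in\mathrm{Lin}(G)$ within total variation distance $\theta$ of $K_t$.

The distance between two centered normal distributions on the line depends only on the ratio of their variances, and tends to 1 as that ratio tends to 0 or infinity. So there is a $\lambda$, depending only on $\theta$, such that the variances of any linear function under $K_t$ and $K'_t$ are within a factor $\lambda$ of each other. Restricting the covariance matrices to a set $A$ and inverting gives

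$$\lambda^{-1}K_t[A]\preceq K'_t[A]\preceq\lambda K_t[A]$$

in the positive semidefinite order.

It follows that $K'_t[\mathrm{An}(P_C)]\to0$, and that a subsequence of $K'_t[\mathrm{An}(C)]$ converges to some $L'$ with $\lambda^{-1}L\preceq L'\preceq\lambda L$. By lemma 1, $K'_t[\mathrm{An}(C)]-K'_t[\mathrm{An}(P_C)]$ lies in the closed set $\mathcal S(F)$, so $L'$ does too. The inequalities show that $L$ and $L'$ have the same kernel, and hence the same range. ∴

**Lemma 3:** Suppose that a system spans and that its families cover $W$. Suppose also that each nonempty proper subset $B$ of $C$ meets $F_c$ for some $c\in C\setminus B$. Then $W$ is $m$-inseparable.

Proof. We use induction on $m$. There is nothing to prove if $m=0$, so let $m\ge1$.

For each $p\in P$, deleting $p$ preserves the hypotheses, so $W\setminus\{p\}$ is $(m-1)$-inseparable. Apply the LSS Theorem to this set in dimension $r$. The Gram matrix of the resulting vectors is a member $L^p$ of $\mathcal X(H,C)$ in which any $r$ rows other than row $p$ are linearly independent.

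Suppose that $W$ is partitioned into $A$, $S$ and $B$, where $|S|<m$, the sets $A$ and $B$ are nonempty, and no edge joins $A$ to $B$. Let $a$ and $b$ be the numbers of families meeting $A$ and $B$ respectively. The families cover $W$ and are cliques, so

$$a,b\ge1,\qquad a+b\le r<|A|+|B|.$$

Without loss of generality $|A|>a$.

The range of $L^p$ is spanned by vectors of which at most $a$ are nonzero on $A$. So the rows of $L^p$ indexed by $A$ have rank at most $a$. Since $a+1\le r$, every subset of $A$ with $a+1$ members must contain $p$. This holds for each $p\in P$. Hence $|A|=a+1$ and $P\subseteq A$.

It follows that $B\subseteq C$. The family of each member of $B$ meets $B$, so $|B|\le b<r$. By hypothesis a further family meets $B$, so $|B|\le b-1$. Then $|A|+|B|\le a+b\le r$, a contradiction. ∴

**Lemma 4:** Suppose that a system spans and that $W$ is $m$-inseparable. If $D\subseteq W$ is $j$-inseparable and $1\le|D|-j\le r$, then at least $|D|-j$ families meet $D$ in more than $j$ vertices. Consequently $H$ is chordal and the system satisfies (iii).

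Proof. Put $d=|D|-j$. By the LSS Theorem for $H[D]$, there are unit vectors $y_u\in\mathbb R^d\subseteq\mathbb R^r$, $u\in D$, such that non-adjacent vertices have orthogonal vectors and any $d$ of the vectors are independent. Their Gram matrix $L$ has rank $d$. Its range consists of the vectors $(\langle y_u,x\rangle)_{u\in D}$ with $x\in\mathbb R^d$. A nonzero $x$ is orthogonal to at most $d-1$ of the $y_u$. So every nonzero vector in the range has more than $j$ nonzero entries, all in $D$.

We show that $L$ is in the closure of $\mathcal X(H,C)$. Run the random construction of the LSS Theorem for $H$ in $\mathbb R^r$, taking the members of $D$ first, and call the resulting vectors $w_u$. We claim that for each $\eta>0$, there is positive probability that $\|w_u-y_u\|<\eta$ for all $u\in D$.

A vertex $u\in D$ has at most $d-1$ non-neighbors in $D$, since $y_u$ is orthogonal to their vectors. Those vectors are therefore independent, and the orthogonal complement of an independent list varies continuously with the list. Thus, if the earlier $w$'s are close enough to the corresponding $y$'s, the sphere from which $w_u$ is drawn contains a point within $\eta/2$ of $y_u$. In that case $\|w_u-y_u\|<\eta$ has positive conditional probability. The claim follows by induction along $D$.

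So there is an outcome with this approximation in which every $r$ of the $w_u$ are independent. Multiply $w_u$ by $\eta$ for each $u\notin D$. The Gram matrix of the resulting vectors is in $\mathcal X(H,C)$, and it tends to $L$ as $\eta\to0$.

Because the system spans, the range of $L$ is spanned by vectors $q_c$ supported on the $F_c$. At least $d$ of them are nonzero, which proves the first assertion.

Taking $D$ to be an edge and $j=1$ shows that each edge lies in a family. Suppose that $H$ has a chordless cycle of length $\ell\ge4$. A clique contains at most two of its vertices, so its edges lie in different families, and $\ell\le r$. We may therefore take $D$ to be the cycle and $j=2$. Then some family contains three of its vertices, which is impossible. So $H$ is chordal.

Finally, let $D$ be a $k$-block with $k>m$, and take $j=k-1$. Then $1\le|D|-j\le r$, so at least $|D|-k+1$ families meet $D$ in $k$ or more vertices. The union of $D$ with such a family is $k$-inseparable, so the family is included in $D$. ∴

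For a given graph $H$, let $\mathcal Y(D,k)$ be the set of matrices that fit $H[D]$ and have rank at most $|D|-k$. The matrix splitting in the next proof is a version of the rank-additive decomposition for chordal patterns (see Kakimura 2010).

**Lemma 5:** Let $H$ be chordal, let $k\ge0$, and let $D$ be $k$-inseparable. If $D_1,\dots,D_s$ are the $(k+1)$-blocks of $H[D]$, then

$$|D|-k=\sum_i(|D_i|-k),\qquad \mathcal Y(D,k)\subseteq\sum_i\mathcal Y(D_i,k).$$

Proof. We use induction on $|D|$. If $|D|=k$, then $s=0$ and $\mathcal Y(D,k)=\{0\}$. If $D$ is $(k+1)$-inseparable, then $s=1$ and $D_1=D$. Otherwise $D$ is partitioned into nonempty sets $A$ and $B$ with no edge between them and a set $S$ with $|S|=k$. By Dirac's Theorem, $S$ is a clique.

The set $A\cup S$ is $k$-inseparable, since any excursion of a path into $B$ can be replaced by an edge within $S$. The same holds for $B\cup S$. A $(k+1)$-inseparable subset of $D$ remains nonempty and connected when $S$ is removed, so it lies in exactly one of these two sets. The $(k+1)$-blocks of $H[D]$ are therefore those of $H[A\cup S]$ together with those of $H[B\cup S]$, without repetition. Since $|D|-k=|A|+|B|$, the first formula follows by induction.

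Let $L\in\mathcal Y(D,k)$ be the Gram matrix of vectors $y_u$. The spans $U_A$ and $U_B$ of the vectors indexed by $A$ and by $B$ are orthogonal. Project all the $y_u$ onto $U_A$, onto $U_B$, and onto $(U_A+U_B)^\perp$. The three Gram matrices $L_A$, $L_B$ and $L_0$ add up to $L$, and their ranks add up to the rank of $L$. They are supported on $A\cup S$, $B\cup S$ and $S$ respectively.

The matrix $L_A$ has rank at most $|A|$. It fits $H$, because its rows indexed by $A$ are those of $L$ and $S$ is a clique. The corresponding statements hold for $L_B$. Write $L_0$ as a sum of $\mathrm{rank}(L_0)$ positive semidefinite matrices of rank one supported on $S$. Since $\mathrm{rank}(L)\le|A|+|B|$, these terms can be divided between $L_A$ and $L_B$ so that the ranks remain at most $|A|$ and $|B|$. Hence

$$L\in\mathcal Y(A\cup S,k)+\mathcal Y(B\cup S,k),$$

and the induction hypothesis completes the proof. ∴

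**Lemma 6:** Let $H$ be a chordal graph over an $m$-inseparable set $W$. Call a pair $(D,k)$ a **slot** if $k>m$ and $D$ is a $k$-block. Say that a clique **serves** this slot if it is included in $D$ and has at least $k$ vertices.

(a) There are exactly $|W|-m$ slots, and each is served by some clique.

(b) If the list $T$ consists of one serving clique for each slot, then $\mathcal S(T)=\mathcal Y(W,m)$.

(c) If the families of a system on $H$ with $|P|=m$ satisfy (iii), they can be matched one-to-one with slots that they serve.

Proof. Each $(k+1)$-block lies in exactly one $k$-block. Those lying in the $k$-block $D$ are the $(k+1)$-blocks $D_i$ of $H[D]$. So the slots form a forest in which the children of $(D,k)$ are the $(D_i,k+1)$, and whose roots are the slots with $k=m+1$.

(a) By downward induction on $k$ and lemma 5, the subtree rooted at $(D,k)$ has

$$1+\sum_i(|D_i|-k)=|D|-k+1$$

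slots. Lemma 5 applied to $W$ and $m$ gives the total. A simplicial vertex of $H[D]$ has at least $k-1$ neighbors in $D$, and together with them it forms a serving clique.

(b) Clearly $\mathcal S(T)\subseteq\mathcal Y(W,m)$. We show by downward induction on $k$ that each $L\in\mathcal Y(D,k-1)$ is a sum of terms $qq^T$, one supported on each clique assigned to the subtree rooted at $(D,k)$.

If $L$ has rank at most $|D|-k$, put $q=0$. Otherwise its range has dimension $|D|-k+1$. The range then contains a nonzero vector $q=Lx$ supported on the clique assigned to $(D,k)$, because that clique has at least $k$ vertices. Scale $x$ so that $x^TLx=1$. By the Cauchy–Schwarz inequality, $L-qq^T$ is positive semidefinite. It annihilates both $x$ and the kernel of $L$, so its rank is smaller than that of $L$. It fits $H[D]$, because $q$ is supported on a clique.

In either case $L-qq^T\in\mathcal Y(D,k)\subseteq\sum_i\mathcal Y(D_i,k)$, and the induction hypothesis applies to the children. Lemma 5 applied to $W$ and $m$ then gives (b).

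(c) Assign families to slots in decreasing order of $k$. Suppose that a family serving $(D,k)$ has already been assigned to another slot. The family lies in only one $k$-block, so that slot is a proper descendant of $(D,k)$. There are $|D|-k$ proper descendants, so by (iii) some serving family is still unused. By (a), there are as many slots as families. ∴

**Theorem 1:** $G$ is full if and only if every component satisfies (i)–(iii). This can be checked in polynomial time, and if $G$ is not full then $\mathrm{gap}(G)=1$.

Proof. If $G$ is full, then $\mathrm{gap}(G)=0$.

If $\mathrm{gap}(G)<1$, the system of each component spans, by lemma 2. The other hypotheses of lemma 3 hold by the definition of inputs and because the component is strongly connected. Lemma 3 gives (ii), and lemma 4 then gives (i) and (iii).

If (i)–(iii) hold, lemma 6 gives $\mathcal X(H_C,C)\subseteq\mathcal Y(W_C,m)=\mathcal S((F_c)_{c\in C})$ for each component. By lemma 1, $G$ is full. Thus fullness, $\mathrm{gap}(G)<1$, and (i)–(iii) are equivalent.

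Chordality can be tested, and smallest disconnecting sets found, in polynomial time. The splitting in lemma 5 finds the $(k+1)$-blocks within a $k$-inseparable set $D$ using fewer than $|D|$ splits, since each split divides $|D|-k$ into two positive parts. There are only $|C|$ slots, so they can all be listed, and (iii) checked, in polynomial time. ∴

For Theorem 2 we must compare the local graphs of Markov equivalent graphs $G$ and $G'$, whose components may differ. Primes mark objects belonging to $G'$. The use of paths between inputs below is related to the characterization of Markov equivalence in Richardson (1996).

First, for each $Y\subseteq V$,

$$M(Y)[Y]=M'(Y)[Y].\tag{1}$$

Indeed, $u,w\in Y$ are non-adjacent in $M(Y)$ if and only if they are d-separated given some set including $Y\setminus\{u,w\}$. If they are non-adjacent, $\mathrm{An}(Y)\setminus\{u,w\}$ is such a set. If they are adjacent, they remain adjacent in every larger moral graph.

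Fix a component $C$ of $G$, and write $P$, $W$, $H$ for $P_C$, $W_C$, $H_C$. For a component $C'$ of $G'$ we similarly write $P'$, $W'$, $H'$. If $Y\subseteq W$ meets $C$, then $\mathrm{An}(Y)=\mathrm{An}(C)$, so the graph in (1) is $H[Y]$.

Call $Y\subseteq W$ **anchored** if $Y\cap C$ is nonempty and connected in $H$, and each member of $Y\cap P$ has a neighbor in it. $W$ is anchored. Suppose that $Y$ is anchored and is not a clique, and that $v$ is simplicial in $H[Y]$. Then $Y\setminus\{v\}$ is anchored. This is immediate if $v\in P$. If $v\in C$, then $Y\cap C\ne\{v\}$, since otherwise $Y$ would be a clique. So $v$ has a neighbor in $Y\cap C$, and that neighbor is adjacent to all the other neighbors of $v$ in $Y$.

A **core** of $W$ is obtained by successively deleting members of $C$ that are simplicial in the remaining graph, until there are none. A core includes $P$. It also includes every chordless path of $H$ between two inputs, since no interior vertex of such a path can be the first to be deleted. If $P$ is not a clique, a core is anchored.

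Finally, a component $C'$ of $G'$ is **last for** $Y$ if it meets $Y$ and has no descendant in $Y\setminus C'$. Every nonempty $Y$ has such a component.

**Lemma 7:** Let $G$ and $G'$ be Markov equivalent, and suppose that all local graphs of $G'$ are chordal. Let $Y\subseteq W$ be anchored, and let $C'$ be last for $Y$. If no member of $Y\cap C'$ is simplicial in $H[Y]$, then

$$Y\cap C\subseteq C',\qquad Y\subseteq W',\qquad H[Y]=H'[Y].$$

Proof. No member of $\mathrm{An}'(Y)\setminus C'$ has a parent in $C'$. Hence every neighbor of a member of $C'$ in $H[Y]=M'(Y)[Y]$ belongs to $W'$.

Let $B$ be a maximal connected subset of $H[Y\cap C']$, and let $S$ be the set of its neighbors in $Y\setminus B$. Then $S$ is disjoint from $C'$. The set $B\cup S$ is included in $W\cap W'$ and meets $C'$. It also meets $C$, because $Y$ is anchored. By (1), $H[B\cup S]=H'[B\cup S]$, which is chordal. If $S$ were a clique, this graph would have a simplicial vertex in $B$, and that vertex would be simplicial in $H[Y]$. So $S$ contains two vertices $p$ and $q$ that are non-adjacent in $H$.

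Let $A=\mathrm{An}'(Y\setminus C')$. This set contains $p$ and $q$ and is disjoint from $C'$. The vertices $p$ and $q$ are non-adjacent in $M'(Y)$, and hence in its subgraph $M'(A)$. So they are d-separated given $A\setminus\{p,q\}$ in $G'$, and therefore in $G$.

If $A$ met $C$, then $M(A)$ would include $H$. But $H$ contains a path from $p$ to $q$ with interior in $B$, which is disjoint from $A$. This would contradict the d-separation. Hence $A$ does not meet $C$, and so $Y\cap C\subseteq C'$. Every other member of $Y$ has a neighbor in $Y\cap C$, so $Y\subseteq W'$. Now (1) gives $H[Y]=H'[Y]$. ∴

**Lemma 8:** Let $G$ and $G'$ be Markov equivalent, and suppose that all local graphs of $G'$ are chordal.

(a) All local graphs of $G$ are chordal.

(b) If $p,q\in P$ are non-adjacent in $H$, there is a component $C'$ of $G'$ such that $P'=P$ and every chordless path from $p$ to $q$ in $H'$ is a path in $H$.

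Proof. (a) Suppose that $H$ has a chordless cycle of length at least four. Starting from $W$, successively delete simplicial vertices, whether in $C$ or in $P$, until there are none. The cycle survives, so the remaining set is never a clique. The final set $Y$ is therefore anchored. By lemma 7, $H[Y]$ is an induced subgraph of a chordal graph, a contradiction.

(b) Let $Y$ be a core of $W$. It is anchored, so there is a path from $p$ to $q$ with interior in $Y\cap C$. Let $\pi$ be a shortest such path. It is chordless and its interior is nonempty.

Let $A=\mathrm{An}(P)$, which is disjoint from $C$. The vertices $p$ and $q$ are non-adjacent in $M(A)$, so they are d-separated given $A\setminus\{p,q\}$ in $G$, and hence in $G'$. If $Y$ were included in $\mathrm{An}'(P)$, then $M'(A)$ would include $M'(Y)[Y]=H[Y]$, and $\pi$ would contradict this d-separation. So there is some $y\in Y\setminus\mathrm{An}'(P)$.

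Order the components of $G'$ with ancestors first. Let $C'$ be the latest one that contains a member of $Y$ descended from $y$ in $G'$. Then $C'$ is last for $Y$ and is disjoint from $P$. Since $Y$ is a core, no member of $Y\cap C'$ is simplicial in $H[Y]$. Lemma 7 gives

$$Y\cap C\subseteq C',\qquad P\subseteq P',\qquad H[Y]=H'[Y].$$

In particular $p$ and $q$ are non-adjacent inputs of $C'$. By (a), we can repeat the argument with $G$ and $G'$ exchanged. For a core $Y'$ of $W'$, we obtain a component $C^*$ of $G$ with

$$Y'\cap C'\subseteq C^*,\qquad P'\subseteq P_{C^*},\qquad H'[Y']=H_{C^*}[Y'].$$

The path $\pi$ is chordless in $H'$, so it lies in $Y'$. Its interior lies in $C\cap C'$, so $C^*=C$. Hence $P'=P$ and $H'[Y']=H[Y']$. Every chordless path from $p$ to $q$ in $H'$ lies in $Y'$, and is therefore a path in $H$. ∴

**Theorem 2:** Conditions (a), (b) and (c) of section 4 are equivalent, and the test and construction take polynomial time.

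Proof. Clearly (a) implies (b). Suppose that (b) holds. Each d-separation relation of $G$ holds throughout $\mathrm{Lin}(G')$. Each d-separation relation of $G'$ holds throughout $\mathrm{Markov}(G)$, and hence throughout $\mathrm{Lin}(G)$. By the Cyclic D-Separation Theorem the two graphs are Markov equivalent, so $G'$ is full. Thus (b) implies (a).

Suppose that (a) holds, with $G'$ full and Markov equivalent to $G$. By Theorem 1 and lemma 8(a), the local graphs of $G$ are chordal. Suppose that $S$ separates two inputs $p,q\in P$ in $H$, and take $C'$ as in lemma 8(b). A path from $p$ to $q$ in $H'$ avoiding $S$ could be shortened to a chordless one, which would be a path in $H$. So $S\cap W'$ separates $p$ from $q$ in $H'$. Condition (ii) for $C'$ gives $|S|\ge|P'|=|P|$. This proves (c).

Suppose that (c) holds. For each component $C$ we construct cliques $F'_c$ of $H$, $c\in C$, with

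$$c\in F'_c,\qquad \mathcal X(H,C)\subseteq\mathcal S((F'_c)_{c\in C}).\tag{2}$$

By lemma 1, the graph $G'$ with these families then satisfies (b).

Form a core $Y$ of $W$. When a vertex $v$ is deleted from the current set $Z$, let $F'_v$ consist of $v$ and its neighbors in $Z$. Suppose that $L\in\mathcal X(H[Z],Z\cap C)$, and let $q$ be column $v$ of $L$ divided by $\sqrt{L_{vv}}$. Then $q$ is supported on the clique $F'_v$, and the Schur complement $L-qq^T$ belongs to $\mathcal X(H[Z\setminus\{v\}],(Z\cap C)\setminus\{v\})$. It therefore remains only to establish (2) for $H[Y]$ and $Y\cap C$. If $Y=P$, the remaining matrix is zero and we are done.

Otherwise $|Y|>m=|P|$, and we claim that $Y$ is $m$-inseparable. If not, a smallest disconnecting set $S$ of $H[Y]$ is a clique with fewer than $m$ vertices. For each maximal connected subset $A$ of $Y\setminus S$, the graph $H[A\cup S]$ has a simplicial vertex in $A$. That vertex is simplicial in $H[Y]$, and so is an input. Thus $S$ separates two inputs in $H[Y]$. Since $Y$ includes all chordless paths between inputs, $S$ separates them in $H$, contrary to (c).

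By lemma 6 there is a list $T$ of $|Y\cap C|$ cliques of $H[Y]$ with

$$\mathcal S(T)=\mathcal Y(Y,m)\supseteq\mathcal X(H[Y],Y\cap C).$$

In particular $I_{Y\cap C}=QQ^T$ for a matrix $Q$ whose columns are supported on these cliques. The square submatrix of $Q$ with rows in $Y\cap C$ is nonsingular. A nonzero term of its determinant matches each $c\in Y\cap C$ with a different member of $T$ containing $c$. Taking that member as $F'_c$ gives (2).

The test and the construction require only chordality tests, smallest separating sets, simplicial vertices, the list of slots, and a bipartite matching. All can be found in polynomial time. ∴

**Theorem 3:** Statements (a), (b) and (c) of section 5 hold.

Proof. (a) Let $G$ be full and $|C|>1$. By lemma 2 the system of $C$ spans. Deleting all its inputs gives a spanning system on $H[C]$, with families $F_c\cap C$ and $m=0$. By lemmas 4 and 6(c), these families can be matched with slots that they serve.

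One slot is $(C,1)$. Its family has at least two vertices, since $C$ is strongly connected, but a single vertex would also serve. Make that replacement. Let $e$ be the number of edges of $H[C]$, and $e'$ the number of directed edges of $G$ within $C$. By lemma 6(b), the set of matrices fitting $H[C]$, which has dimension $|C|+e$, is a polynomial image of a space of dimension at most

$$\sum_{c\in C}|F_c\cap C|-1=|C|+e'-1.$$

So $e'>e$. The endpoints of each directed edge within $C$ are adjacent in $H[C]$, so two of these directed edges have the same endpoints.

(b) Let $G$ be full. If each $P_C$ is a clique, then by Dirac's Theorem each core equals $P_C$. The graph $G'$ constructed for Theorem 2 is then acyclic, since the parents of a vertex within its component of $G$ are deleted after it. Conversely, suppose that $G$ is Markov equivalent to a DAG $G'$. The local graphs of $G'$ are complete. If two inputs of a component $C$ of $G$ were non-adjacent in $H_C$, then by lemma 8(b) the edge between them in $H'$ would be an edge of $H_C$, a contradiction.

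(c) Consider the system consisting of the complete undirected graph over $V$, with $C=V$ and the families of $G$. Its only $k$-block, for $1\le k\le n$, is $V$. So (iii) for this system is the stated condition on parents. If $\mathrm{Lin}(G)$ contains every distribution, the closed set $\mathcal S(F)$ contains every positive semidefinite matrix. The system then spans, and lemma 4 gives (iii). Conversely, if (iii) holds, lemma 6 shows that $\mathcal S(F)$ contains every positive definite matrix. By the proof of lemma 1(c), these are all in $\mathrm{Lin}(G)$. ∴
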